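# The error of the Longstaff–Schwartz algorithm in the limit of continuous exercise, for Brownian models with a transversal boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical central limit theorem for the Longstaff–Schwartz algorithm keeps the number $L$ of exercise dates fixed. We let $L$ and the number $N$ of paths tend to infinity, with no relation between them. The state is a multidimensional Brownian motion, the basis is fixed and smooth, the regression uses all paths, and exercise starts at a positive time. We assume that the continuous time regression equation has a Lipschitz solution whose exercise boundary is transversal and is almost surely not hit at a kink of the payoff. The computed price is then the value of the limiting exercise rule, plus an explicit bias of order $L^{-1/2}$, plus an asymptotically Gaussian error of order $N^{-1/2}$. We verify the hypotheses for Black–Scholes basket puts with polynomial regression on the basket, for short exercise windows and all strikes outside a discrete set. Without transversality, even the law of large numbers can fail.

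**Key words:** American options, least squares Monte-Carlo, continuous exercise, central limit theorem, continuity correction

**JEL Classification:** C15, G13

**Mathematics Subject Classification (2020):** 91G60, 60G40, 60F17, 65C05

## 1 Introduction

An American option can be exercised at any instant, whereas a simulation method sees only a finite number $L$ of dates. The method of Longstaff and Schwartz [13] runs one regression per date on the same $N$ simulated paths, and each regression depends on the outcome of all the later ones. To use it for an American option, one needs to know what happens to its error when $L$ and $N$ are both large.

Clément, Lamberton and Protter [4] proved a law of large numbers and a central limit theorem for a fixed basis and a fixed $L$. Their proof is an induction over the dates and gives no control as $L$ grows; on that question they refer to the discussion of Tsitsiklis and Van Roy [16]. They also point out that the limiting covariance contains derivatives which are hard to estimate, a difficulty raised again in [1]. Growing bases were studied in [7, 8]. Non-asymptotic bounds were obtained by Egloff [6] and Zanger [18], with constants that grow exponentially in $L$. Mostovyi [14] showed that dates close to the origin make the regression ill conditioned. Bounds that are uniform in the time step are proved in [11] for a sampled Bellman recursion which involves no regression.

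In this paper we determine the error of the algorithm of [4], to first order, in the limit of continuous exercise. The regression coefficients converge to the solution of a continuous time equation, which defines an exercise rule with value $U$. If $h$ is the time step and $U^{L,N}$ is the computed price, we prove that
$$U^{L,N}=U+(\beta+o(1))\sqrt h+\frac{\mathcal G^{L,N}}{\sqrt N},\qquad \mathcal G^{L,N}\Rightarrow\mathcal N(0,\Sigma^2),$$
as $\min(L,N)\to\infty$. The $o(1)$ is deterministic, and the relative size of $L$ and $N$ is arbitrary. The coefficients satisfy a functional version of this expansion. Both $\beta$ and $\Sigma^2$ are obtained from one Volterra equation, whose kernel measures the failure of smooth fit along the exercise boundary. The expansion also gives confidence intervals which require no derivative.

These results have the following restrictions. The state is a Brownian motion in any dimension, which covers the multi-asset Black–Scholes model, and exercise starts at a positive time. As in [4], the regression uses all paths. The basis is smooth and fixed, so that $U$ is a lower bound for the true price and not the true price itself. The limit equation must have a Lipschitz solution with a transversal boundary that is not hit at a kink of the payoff. We prove this only for short exercise windows, under a condition at maturity which we check for basket puts with generic strikes. Transversality excludes payoffs in the span of the basis. Some such restriction is necessary: we give an example which satisfies the hypotheses of the central limit theorem of [4] for every $L$, and in which $U^{L,L}$ has no deterministic limit.

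The main difficulty is that the estimated boundary is rough in time and depends on the paths that it stops. We differentiate the value of an exercise rule around such boundaries, uniformly in the time step, by trading a displacement of the boundary for a Cameron–Martin shift of the path. Shifts of this kind are used for barrier options in [9], and the derivative for smooth domains in continuous time is due to Costantini, Gobet and El Karoui [5]. The bias comes from the overshoot correction of [3, 10, 15]. A Volterra equation also governs the fluctuations of a one-dimensional particle system for the supercooled Stefan problem, as shown by Blore, Flynn and Hambly [2].

Section 2 describes the algorithm and the hypotheses. Section 3 treats the limit $L\to\infty$ with exact expectations. Section 4 treats the Monte-Carlo error and ends with the counterexample.

## 2 The algorithm and notations

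### 2.1 Description of the algorithm

Let $X$ be a standard Brownian motion in $\mathbb R^d$ started at $0$, with filtration $(\mathcal F_t)$. The exercise window is $I=[t_0,T]$, where $0<t_0<T$. For a function $\varphi(t,x)$ we write $\varphi_t=\varphi(t,X_t)$. The discounted payoff is $Z_t=f(t,X_t)$, and the basis is a function $e(t,x)$ with values in $\mathbb R^m$. Drifts, volatilities and correlations are absorbed in $f$ and $e$.

Fix a weight $\omega(x)\ge1$ which is a finite sum of positive multiples of exponentials $\exp(k_j\cdot x)$. Let $\mathcal D$ be the space of smooth functions on $[0,T]\times\mathbb R^d$ whose derivatives of every order $\ge 0$ are $O(\omega)$. We assume throughout:

**A₁**: $f=\max_i f_i$ for finitely many $f_i\in\mathcal D$, and the components of $e$ belong to $\mathcal D$.

**A₂**: The matrix $A(t)=\mathbb E\,e_te_t^{\top}$ is invertible for $t\in I$.

Multiplying $\omega$ by a constant, we may suppose that $|e|\le\omega$.

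Put $h=(T-t_0)/L$. The *dates* are the times $t_0+jh$, $1\le j\le L$. A bounded path of coefficients $a:I\to\mathbb R^m$ defines the stopping times
$$\tau^L_t(a)=\min\{s>t:\ s\text{ is a date and } Z_s\ge a(s)\cdot e_s\}\wedge T .$$
Regressing the resulting cash flows gives a new path
$$\Phi^L(a)(t)=A(t)^{-1}\mathbb E\big[e_tZ_{\tau^L_t(a)}\big].$$
Since $\Phi^L(a)(t)$ depends only on the values of $a$ at dates after $t$, backward induction gives a unique solution of $\alpha^L=\Phi^L(\alpha^L)$.

Let $\mathbb E_N$ denote the average over $N$ independent copies of $X$, and let $A^N(t)=\mathbb E_N\,e_te_t^\top$. The Monte-Carlo coefficients are any solution of the backward recursion
$$A^N(t)\,\alpha^{L,N}(t)=\mathbb E_N\big[e_tZ_{\tau^L_t(\alpha^{L,N})}\big].\tag{2.1}$$
Only their values at the dates are computed, but it is convenient to define them on all of $I$. The corresponding prices are
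$$U^L=\mathbb E\,Z_{\tau^L_{t_0}(\alpha^L)},\qquad U^{L,N}=\mathbb E_N\,Z_{\tau^L_{t_0}(\alpha^{L,N})}.$$
These are the two approximations of [4], without exercise at time $0$.

For continuous $a$, define $\tau_t(a)$ and $\Phi(a)$ in the same way, with an infimum over all $s\in(t,T]$. The limit equation is
$$\alpha=\Phi(\alpha).\tag{2.2}$$

### 2.2 Notation and hypotheses

We write $\|\cdot\|$ for the supremum norm and $\nabla$ for the gradient in $x$. Put
$$g_i(t,x,a)=\frac{f_i(t,x)-a\cdot e(t,x)}{\omega(x)},\qquad g=\max_i g_i .$$
The exercise region is $\{g\ge0\}$. The $g_i$ are 1-Lipschitz in $a$ and, for bounded $a$, they are bounded with bounded derivatives.

We call $(t,a)$ *transversal* if there are $c>0$ and a bounded Lipschitz vector field $n$ such that, for all $x$ and $i$,
$$-c\le g_i(t,x,a)\le g(t,x,a)\le c\quad\Longrightarrow\quad n\cdot\nabla g_i(t,x,a)\ge1.\tag{2.3}$$
This is an open condition on $(t,a)$: replace $c$ by $c/2$ and $n$ by $2n$. Our hypotheses are the following.

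**H₁**: Equation (2.2) has a Lipschitz solution $\alpha$ on $I$. We write $\tau_t=\tau_t(\alpha)$ and $U=\mathbb EZ_{\tau_{t_0}}$.

**H₂**: $(t,\alpha(t))$ is transversal for every $t\in I$.

**H₃**: For every $t\in I$, almost surely on $\{t<\tau_t<T\}$, only one piece $f_i$ is active (that is, equal to $f$) at $(\tau_t,X_{\tau_t})$.

The boundary may be unbounded and may have corners. By a partition of unity in $t$, H₂ provides a single $c$ and a single bounded Lipschitz field $n(t,x)$ for which (2.3) holds whenever $t\in I$ and $|a-\alpha(t)|\le c$. When the argument $a$ is omitted, it equals $\alpha(t)$. We set
$$G_t=g(t,X_t),\qquad \sigma^y_t=\inf\{s\ge t:G_s\ge y\}\wedge T,\qquad \omega^*=\sup_{s\le T}\omega(X_s).$$
The variable $\omega^*$ has moments of all orders.

Let $S^2=Ce^t\omega$ and $S^1=f+S^2$, with $C$ so large that $(\partial_t+\frac12\Delta)(f_i+S^2)\ge0$ for all $i$. Then $Z_t=S^1_t-S^2_t$ is a difference of two submartingales. The letter $S$ stands for either of them. Since the density of $X_s$ is smooth in $s\ge t_0$,
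$$\mathbb E\big[\omega(X_t)(S_{t'}-S_t)\big]\le C(t'-t),\qquad t_0\le t\le t'\le T.\tag{2.4}$$
We put $V^y_S(t,x)=\mathbb E_{t,x}S_{\sigma^y_t}$ and $w^y_S=V^y_S-S$. The same quantity for the payoff is $w^y=w^y_{S^1}-w^y_{S^2}$. We drop the superscript $y$ when it is $0$.

Let $\Gamma$ be the set of points with $t_0<t<T$, $g=0$ and a single active piece. On $\Gamma$, define
$$\lambda=\lim\frac{w}{\alpha\cdot e-f},\qquad \mu=\lambda\,|\nabla(f-\alpha\cdot e)|,$$
where the limit is taken from the region $\{g<0\}$. By Lemma 3.2 below, $\lambda$ exists and is bounded. It compares the actual gain from continuing with the gain predicted by the regression, and smooth fit means $\lambda=0$. Let $\bar\lambda_t$ and $\bar\mu_t$ be the values of $\lambda$ and $\mu$ at $(\tau_t,X_{\tau_t})$ on $\{t<\tau_t<T\}$, and $0$ elsewhere. For bounded Borel $u:I\to\mathbb R^m$, put
$$Ku(t)=A(t)^{-1}\mathbb E\big[e_t\,\bar\lambda_t\,e_{\tau_t}\cdot u(\tau_t)\big],\qquad K_0u=\mathbb E\big[\bar\lambda_{t_0}\,e_{\tau_{t_0}}\cdot u(\tau_{t_0})\big].$$
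We will see that $\mathrm{Id}-K$ is invertible. Finally, let
$$B(t)=A(t)^{-1}\mathbb E[e_t\bar\mu_t],\qquad c_*=-\zeta(1/2)/\sqrt{2\pi}=0.5826\ldots$$

## 3 Convergence

**Theorem 3.1** *Assume H₁–H₃. As $L\to\infty$,*
$$\frac{\alpha^L-\alpha}{\sqrt h}\to c_*(\mathrm{Id}-K)^{-1}B\quad\text{uniformly on } I,$$
$$\frac{U^L-U}{\sqrt h}\to\beta:=c_*\Big(\mathbb E\bar\mu_{t_0}+K_0(\mathrm{Id}-K)^{-1}B\Big).$$
*In particular, at most one solution of (2.2) satisfies H₁–H₃.*

The proof occupies Sects. 3.1–3.3. The hypotheses are examined in Sect. 3.4.

### 3.1 Estimates near the boundary

**Lemma 3.1** *Let $\alpha$ be any $\Lambda$-Lipschitz path along which (2.3) holds, with $\Lambda\ge1$, and put $\Lambda_*=\Lambda^{-1}+\Lambda(T-t_0)$. For $p,y\ge0$,*
$$\mathbb E\big[e^{p|X_t|};\,|G_t|\le y\big]\le C_p\,y .\tag{3.1}$$
*For $0\le y\le c/2$,*
$$\mathbb E_{t,x}(\sigma^y_t-t)\le C\Lambda_*\,(y-g(t,x))^+,\tag{3.2}$$
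$$|w^y_S(t,x)|\le C\Lambda\Lambda_*\,\omega(x)\,(y-g(t,x))^+.\tag{3.3}$$
*The constants depend on $\alpha$ only through $\|\alpha\|$, $c$ and $n$, and they stay bounded as $t_0\uparrow T$.*

*Proof* For (3.1) we may suppose that $y\le c/2$. Cover $\mathbb R^d$ by a lattice of small cubes. On a cube which meets $\{g=g_i\in[-y,y]\}$, the function $g_i$ has derivative at least $1/2$ along a fixed bounded vector. Hence $\{|g|\le y\}$ has measure $O(y)$ in each cube, and we sum against the Gaussian density.

Suppose that $g(t,x)<y$, let $i$ be active at $(t,x)$, and put $\sigma=\sigma_t^y$ and $D_s=y-g_i(s,X_s)$. Up to time $\sigma$, the process $D$ is nonnegative and has drift $O(\Lambda)$. By (2.3), its diffusion coefficient is bounded below while $D\le c$. Take $\kappa=C_1\Lambda$ with $C_1$ large, and let $\sigma'$ be the minimum of $\sigma$ and the first time at which $D\ge1/\kappa$. Before $\sigma'$, the drift of $1-e^{-\kappa D}$ is at most $-c_1\kappa^2$ for some $c_1>0$. Therefore
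$$c_1\kappa^2\,\mathbb E(\sigma'-t)+(1-e^{-1})\,\mathbb P(\sigma'<\sigma)\le\kappa D_t ,$$
which gives (3.2). The argument still applies if $X$ has the constant drift $k_j$. By Girsanov's theorem, we get
$$\mathbb E_{t,x}\int_t^\sigma\omega(X_s)\,ds\le C\Lambda_*\,\omega(x)D_t .$$
Dynkin's formula now bounds the contributions of $S^2$ and $f_i$ to (3.3). For the remaining term, $0\le(f-f_i)(\sigma,X_\sigma)\le\omega(X_\sigma)D_\sigma$. The process $\omega(X)D$ has drift $O(\Lambda\omega)$, so Dynkin's formula applies again. □

By (3.2), $G$ takes positive values immediately after $\sigma^0_t$ if $\sigma_t^0<T$. By (3.1), $G_t\ne0$ almost surely. Hence $\tau_t=\sigma^0_t$ almost surely, and for each $t$ almost every path $X$ has the following property.

**(C)** If $t_n\to t$, $L_n\to\infty$, $\|a_n-\alpha\|\to0$ and $\|Y_n-X\|\to0$, then $\tau^{L_n}_{t_n}(a_n)$, computed on the path $Y_n$, tends to $\tau_t$. The same holds for $\tau_{t_n}(a_n)$.

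We also deduce from (3.1) and the modulus of continuity of $G$ that
$$\lim_{\delta\to0}\ \sup_t\ \mathbb P\big(t<\tau_t<(t+\delta)\wedge T\big)=0.\tag{3.4}$$

**Lemma 3.2** *We have $|\nabla V_S|\le C\omega$ on $\{g<0,\ t<T\}$. There is a bounded continuous function $\lambda$ on $\Gamma$ with the following property. If $(t,x)\to(t',x')\in\Gamma$ and $y\to0$, with $y\ge0$ and $g(t,x)<y$, then*
$$\nabla w^y(t,x)\to-(\lambda\omega\nabla g)(t',x'),\qquad \frac{w^y(t,x)}{y-g(t,x)}\to(\lambda\omega)(t',x').$$

*Proof* Besides (3.3), we have $|w_S|\le C\omega\sqrt{T-t}$. Let $r$ be a small multiple of $|g(t,x)|\wedge\sqrt{T-t}$. On $[t,t+r^2]\times\{|\cdot-x|\le r\}$, the function $V_S$ solves the backward heat equation and has oscillation $O(\omega(x)r)$. The interior gradient estimate gives the first claim.

Near $(t',x')$, suppose for instance that $\partial_1g\ne0$, and use the coordinates $(g-y,x_2,\dots,x_d)$. Then $w^y$ is a bounded continuous solution, in a fixed half-cylinder, of a uniformly parabolic equation. The leading coefficients are Lipschitz, the drift and the right side are bounded, and $w^y$ vanishes on the flat side. For such solutions, the local $W^{2,1}_p$ estimates up to the boundary [12, Chap. VII] bound a Hölder norm of the gradient in a smaller half-cylinder. This bound is uniform in $y$.

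The strong Markov property and (3.3) give $|w^y-w|\le Cy\omega$. So the gradients converge uniformly up to the flat side as $y\to0$. On the boundary $w$ vanishes, so $\nabla w$ is a multiple of $\nabla g$. This defines $\lambda$ and proves both limits. Boundedness follows from (3.3). □

### 3.2 Differentiation with respect to the coefficients

In this subsection $\xi\in\mathcal D$, and we fix arbitrary deterministic sequences
$$L_n\to\infty,\qquad t_n\to t,\qquad \|a_n-\alpha\|\to0,\qquad 0<\varepsilon_n\to0 .$$
We assume no regularity of $a_n$ and no relation between these sequences.

**Proposition 3.1** *Let $u:I\to\mathbb R^m$ and $r:I\to[0,\infty)$ be Lipschitz, and let $|u_n-u|\le r$ on $I$. Then every limit point of*
$$\varepsilon_n^{-1}\,\mathbb E\Big[\xi_{t_n}\Big(Z_{\tau^{L_n}_{t_n}(a_n+\varepsilon_nu_n)}-Z_{\tau^{L_n}_{t_n}(a_n)}\Big)\Big]$$
*differs from $\mathbb E[\xi_t\bar\lambda_t\,e_{\tau_t}\cdot u(\tau_t)]$ by at most $C_\xi\,\mathbb E[(\omega^*)^2r(\tau_t);\,t<\tau_t<T]$.*

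We need two lemmas. Call an $\mathbb R^d$-valued process $v$ *admissible* if it is bounded, adapted and absolutely continuous, with $v_0=0$ and with $\|\dot v\|$ in every $L^p$. Let $\tau_n(v)$ be the stopping time $\tau^{L_n}_{t_n}(a_n)$ computed on the path $X-\varepsilon_nv$.

**Lemma 3.3** *Put $J^S=-\lim_{s\uparrow\tau_t}\nabla w_S(s,X_s)$ on $\{t<\tau_t<T\}$, and $J^S=0$ elsewhere. This limit exists, $|J^S|\le C\omega^*$, and for admissible $v$,*
$$\varepsilon_n^{-1}\,\mathbb E\big[\xi_{t_n}(S_{\tau_n(v)}-S_{\tau_n(0)})\big]\to\mathbb E\big[\xi_t\,J^S\cdot v_{\tau_t}\big].$$

*Proof* Write $\tau=\tau_t$ and $\varepsilon=\varepsilon_n$. We stop $v$ when $\int|\dot v|^2$ reaches $1/\varepsilon$. This changes $v$ on an event of probability $O(\varepsilon^p)$ for every $p$, which is negligible. Put $Y=X-\varepsilon v$ and
$$F_n(X)=\xi_{t_n}S_{\tau_n(0)},\qquad M_n=\exp\Big(\varepsilon\int_0^T\dot v\cdot dX-\frac{\varepsilon^2}2\int_0^T|\dot v|^2ds\Big).$$
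Girsanov's theorem gives $\mathbb E[F_n(Y)M_n]=\mathbb EF_n(X)$. In $L^2$, we have $(M_n-1)/\varepsilon\to\int_0^T\dot v\cdot dX$ and, by (C), $F_n(Y)\to\xi_tS_\tau$. Hence
$$\varepsilon^{-1}\mathbb E[F_n(Y)-F_n(X)]\to-\mathbb E\Big[\xi_tS_\tau\int_0^T\dot v\cdot dX\Big].\tag{3.5}$$

Almost surely, all the pieces active at $(\tau,X_\tau)$ have the same gradient. On $\{t<\tau<T\}$ this is H₃. For $\tau\in\{t,T\}$ it holds because $\nabla f_i=\nabla f_j$ almost everywhere on $\{f_i=f_j\}$. By dominated convergence,
$$\varepsilon^{-1}\mathbb E[\xi_{t_n}S_{\tau_n(v)}-F_n(Y)]\to\mathbb E\big[S_\tau\nabla\xi_t\cdot v_t+\xi_t\nabla S_\tau\cdot v_\tau\big].\tag{3.6}$$

It remains to identify the sum of these limits. On $[t,\tau)$, the process $H_s=\nabla V_S(s,X_s)$ is a local martingale dominated by $C\omega^*$. It therefore has a limit $H_\tau$, and $H_{s\wedge\tau}$ is a martingale. On $\{\tau=t\}$ we have $H_t=\nabla S_t$. Since $S_\tau=V_S(t,X_t)+\int_t^\tau H\cdot dX$,
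$$\mathbb E\Big[\xi_tS_\tau\int_t^T\dot v\cdot dX\Big]=\mathbb E\Big[\xi_t\int_t^\tau H\cdot\dot v\,ds\Big]=\mathbb E\big[\xi_t(H_\tau\cdot v_\tau-H_t\cdot v_t)\big].$$
The function $V_S(t,\cdot)$ is locally Lipschitz, with gradient $O(\omega)$. Gaussian integration by parts gives
$$\mathbb E\Big[\xi_tS_\tau\int_0^t\dot v\cdot dX\Big]=\mathbb E\big[S_\tau\nabla\xi_t\cdot v_t+\xi_tH_t\cdot v_t\big].$$
The sum of the limits in (3.5) and (3.6) is thus $\mathbb E[\xi_t(\nabla S_\tau-H_\tau)\cdot v_\tau]$.

On $\{t<\tau=T\}$ we have $G_T<0$. Near $(T,X_T)$, the function $V_S(s,x)-\mathbb E_{s,x}S_T$ solves the backward heat equation with zero terminal value, so its gradient tends to $0$. Hence $H_T=\lim_{s\uparrow T}\mathbb E[\nabla S_T|\mathcal F_s]=\nabla S_T$, and this event contributes nothing. □

**Lemma 3.4** *For every bounded Lipschitz field $p$ on $I\times\mathbb R^d$ and every $\eta>0$, there is an admissible $v$ with $|v_s-p(s,X_s)|\le\eta$ for all $s\in I$.*

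*Proof* Put $X_s=0$ for $s<0$. Let $X^k_s$ be the average of $X$ over $[s-2^{-k},s]$, and let $D_k=X^{k+1}-X^k$. For $\delta>0$, define
$$\hat X=X^0+\sum_{k\ge0}\Big(1-\frac{\delta2^{-k/4}}{|D_k|}\Big)^+D_k .$$
This process is adapted and $\|\hat X-X\|\le7\delta$. If $H$ is the Hölder constant of $X$ of order $1/3$, then $|D_k|\le2H2^{-k/3}$ and $|\dot D_k|\le CH2^{2k/3}$. Only the terms with $2^{k/12}\le2H/\delta$ can be nonzero, so the Lipschitz constant of $\hat X$ is bounded by a polynomial in $H$. Take $v_s=(1\wedge \frac s{t_0})\,p(s\vee t_0,\hat X_s)$ with $\delta$ small. □

*Proof of Proposition 3.1* Writing $\xi=(\xi+C\omega)-C\omega$, we may suppose that $\xi\ge0$. Let $O\subset I\times\mathbb R^d$ be the relatively open set on which $|g|<c$ and a single piece is active. Let $\psi$ be smooth, with values in $[0,1]$ and compact support in $O$. Put $q=u\cdot e/\omega$ and, for $\eta>0$,
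$$p^\pm=\psi\,q\,\frac{\nabla g}{|\nabla g|^2}\pm\big(r+\eta+(1-\psi)\|q\|\big)\,n .$$
Choose $c'\le c$ so small that, on the support of $\psi$, only the active piece can satisfy $-c'\le g_i\le g\le c'$. Wherever these inequalities hold, (2.3) gives
$$\pm(p^\pm\cdot\nabla g_i-q)\ge r+\eta .$$

Take admissible processes $v^\pm$ close enough to $p^\pm(s,X_s)$. For large $n$, Taylor's formula shows that, whenever $-c'\le g_i\le g\le c'$ at $(s,X_s)$,
$$g_i(s,X_s-\varepsilon_nv^+_s,a_n(s))\le g_i(s,X_s,a_n(s)+\varepsilon_nu_n(s))\le g_i(s,X_s-\varepsilon_nv^-_s,a_n(s)).$$
If $g>c'$, all three rules stop. A piece with $g_i<-c'$ is negative under all three rules. Therefore
$$\tau_n(v^-)\le\tau^{L_n}_{t_n}(a_n+\varepsilon_nu_n)\le\tau_n(v^+).$$

Now use optional sampling and Lemma 3.3. With $S$ in place of $Z$, the limit points of the difference quotient lie between the two numbers $\mathbb E[\xi_tJ^S\cdot v^\pm_{\tau_t}]$. Let $v^\pm$ approach $p^\pm$, then let $\eta\to0$ and $\psi\uparrow\mathbf 1_O$. By H₃, these two numbers tend to
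$$\mathbb E\Big[\xi_t\,J^S\cdot\Big(q\frac{\nabla g}{|\nabla g|^2}\pm rn\Big)(\tau_t,X_{\tau_t})\Big].$$
We subtract the results for $S^1$ and $S^2$. By Lemma 3.2, $J^{S^1}-J^{S^2}=\bar\lambda_t\,\omega\nabla g$, and the claim follows. □

Put $\|u\|_\gamma=\sup_te^{-\gamma(T-t)}|u(t)|$.

**Corollary 3.1** *There are $\gamma>0$ and a closed ball $\mathcal B$ for $\|\cdot\|_\gamma$, centered at $\alpha$, with the following properties.*

*(i) $\|K\|_\gamma\le1/2$, and $\Phi^L$ is $\frac12$-Lipschitz on $\mathcal B$ for all large $L$.*

*(ii) Suppose that $b_n\in\mathcal B$ and*
$$b_n-a_n=\Phi^{L_n}(b_n)-\Phi^{L_n}(a_n)+\varepsilon_nz_n,$$
*where $z_n$ converges uniformly to a continuous function $z$. Then $(b_n-a_n)/\varepsilon_n$ converges uniformly to the continuous function $u=(\mathrm{Id}-K)^{-1}z$, and*
$$\varepsilon_n^{-1}\,\mathbb E\big[Z_{\tau^{L_n}_{t_0}(b_n)}-Z_{\tau^{L_n}_{t_0}(a_n)}\big]\to K_0u .$$

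*Proof* By (3.4), $\sup_t\mathbb E[(\omega^*)^2e^{-\gamma(\tau_t-t)};\,t<\tau_t<T]$ tends to $0$ as $\gamma\to\infty$. This bounds $K$. Now apply Proposition 3.1 to the components of $e$, with $u=0$ and $r(s)=e^{\gamma(T-s)}$. For large $\gamma$, we obtain
$$\limsup_n\frac{\|\Phi^{L_n}(b_n)-\Phi^{L_n}(a_n)\|_\gamma}{\|b_n-a_n\|_\gamma}\le\frac14$$
for all sequences $a_n\neq b_n$ tending to $\alpha$. Part (i) follows by contradiction.

Next take $r=0$. For Lipschitz $u$, the function $\varepsilon_n^{-1}(\Phi^{L_n}(a_n+\varepsilon_nu)-\Phi^{L_n}(a_n))$, evaluated at $t_n$, tends to $Ku(t)$ whenever $t_n\to t$. So the convergence is uniform and $Ku$ is continuous. By (i) and density, this extends to continuous $u$. For $u=(\mathrm{Id}-K)^{-1}z$ we get
$$b_n-a_n-\varepsilon_nu=\Phi^{L_n}(b_n)-\Phi^{L_n}(a_n+\varepsilon_nu)+o(\varepsilon_n).$$
By (i), the left side is $o(\varepsilon_n)$. For the last limit, use Proposition 3.1 with $\xi=1$, a Lipschitz approximation of $u$ and a small constant $r$. □

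### 3.3 The effect of discrete exercise

We use the following classical fact [15]. The overshoot of a standard Gaussian random walk above a level converges in law as the level tends to infinity, and the limit law has mean $c_*$.

**Lemma 3.5** *If $\xi\in\mathcal D$, $L=L_n\to\infty$ and $t_n\to t$, then*
$$h^{-1/2}\,\mathbb E\big[\xi_{t_n}(Z_{\tau^L_{t_n}(\alpha)}-Z_{\tau_{t_n}})\big]\to c_*\,\mathbb E[\xi_t\bar\mu_t].$$

*Proof* Write $\varepsilon=\sqrt h$, $\vartheta=\tau^L_{t_n}(\alpha)$ and $\sigma^y=\sigma^y_{t_n}$. We first bound the excursions of $G$ above $0$ before $\vartheta$, for a starting point $(t_n,x)$ with $g\le0$.

Consider a time step, starting before $\vartheta$, during which $G$ reaches $0$, and condition on the past at the first such instant. By (2.3), the step ends with $G\ge0$ with probability at least $1/3$ if $h$ is small. So the expected number of such steps is at most $3$. The conditional probability of reaching $k\varepsilon$ during the step is $O(k^{-8})$. Hence
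$$\mathbb P_{t_n,x}\Big(\sup_{[t_n,\vartheta]}G\ge k\varepsilon\Big)\le Ck^{-8},\qquad k\ge1.\tag{3.7}$$
By (3.3), the conditional mean increment of $S$ between $\sigma^{k\varepsilon}$ and $\sigma^{(k+1)\varepsilon}$ is $O(\varepsilon\omega)$, as long as $k\varepsilon\le c/4$. We sum over $k\ge M$, using (3.7) and the Cauchy–Schwarz inequality. The event that $G$ reaches $c/4$ before $\vartheta$ contributes $O(\varepsilon^4)$. Thus
$$0\le\mathbb E_{t_n,x}[S_\vartheta-S_{\vartheta\wedge\sigma^{M\varepsilon}}]\le C\omega(x)(\varepsilon M^{-3}+\varepsilon^4).\tag{3.8}$$
With $M=1$ and (3.3), this gives $\mathbb E_{t_n,x}S_\vartheta-S(t_n,x)\le C\omega(x)(|g|+\varepsilon)$. These bounds hold for any starting time.

On $\{G_{t_n}\ge0\}$ we have $\sigma^0=t_n$. Let $s$ be the next date. The increment up to $s$ contributes $O(h)$ by (2.4). The rest contributes at most $C\,\mathbb E[(\omega^*)^2(|G_s|+\varepsilon);\,G_{t_n}\ge0>G_s]$, which is $o(\varepsilon)$.

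On $\{G_{t_n}<0\}$, put $y=M\varepsilon$ and $\vartheta'=\vartheta\wedge\sigma^y$. By the strong Markov property, $Z_{\vartheta'}-Z_{\sigma^0}$ has the same conditional mean given $\mathcal F_{t_n}$ as
$$w^y(\sigma^0,X_{\sigma^0})-w^y(\vartheta',X_{\vartheta'}).$$
This variable is bounded by $CM\varepsilon\omega^*$. It vanishes for large $n$ on $\{\tau_t=T\}$. On $\{t<\tau_t<T\}$ it equals $\bar\lambda_t\,\omega(X_{\tau_t})G_{\vartheta'}+o(\varepsilon)$ almost surely, by (C), H₃ and Lemma 3.2. We let $n\to\infty$ and then $M\to\infty$. By (3.7) and (3.8), it suffices to prove that
$$\mathbb E\big[\xi_t\bar\lambda_t\,\omega(X_{\tau_t})\,G^+_\vartheta/\varepsilon;\ G_{t_n}<0\big]\to c_*\mathbb E[\xi_t\bar\mu_t].\tag{3.9}$$

Fix $k$ and put $\varrho=\sigma^{-k\varepsilon}$. On $\{t<\tau_t<T\}$ we have $\varrho\to\tau_t$ and, locally uniformly in $s$,
$$G_{\varrho+hs}/\varepsilon=-k+|\nabla g(\varrho,X_\varrho)|\,W_s+o_P(1),$$
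where $W$ is a Brownian motion independent of $\mathcal F_\varrho$. The dates correspond to values of $s$ spaced by $1$. Given $\mathcal F_\varrho$, the variable $G_\vartheta/\varepsilon$ is therefore asymptotically $|\nabla g|$ times the overshoot above $k/|\nabla g|$ of a Gaussian random walk whose first step has variance at most $1$. As $k\to\infty$, this overshoot converges in law, uniformly in the variance of the first step.

The other factors in (3.9) are limits in probability of $\mathcal F_\varrho$-measurable variables, and (3.7) gives uniform integrability. Since $\mu=\lambda\omega|\nabla g|$ on $\Gamma$, (3.9) follows. □

*Proof of Theorem 3.1* By Lemma 3.5, $h^{-1/2}(\Phi^L(\alpha)-\alpha)$ converges uniformly to $c_*B$, and $B$ is continuous. For large $L$, $\Phi^L$ is thus a contraction of $\mathcal B$ into itself, and its fixed point must be $\alpha^L$. Apply Corollary 3.1(ii) with $a_n=\alpha$, $b_n=\alpha^L$ and $\varepsilon_n=\sqrt h$. For the price, add the limit given by Lemma 3.5 with $\xi=1$ and $t_n=t_0$. □

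### 3.4 Verification of the hypotheses

The terminal value $\alpha_T=A(T)^{-1}\mathbb E[e_TZ_T]$ is known in advance, so the next conditions involve only the data.

**Theorem 3.2** *If $(T,\alpha_T)$ is transversal, then H₁ and H₂ hold for $t_0$ close enough to $T$. Suppose also that, for some $c>0$ and every $x$, at most one piece satisfies $-c\le g_i\le g\le c$ at $(T,x,\alpha_T)$. Then H₃ also holds for $t_0$ close enough to $T$.*

*Proof* Take $t_0=T-\Lambda^{-2}$, and let $\mathcal K$ be the set of $\Lambda$-Lipschitz paths with terminal value $\alpha_T$. They stay within $1/\Lambda$ of $\alpha_T$. For large $\Lambda$, Lemma 3.1 applies to all of them with the same constants, and $\Lambda\Lambda_*=2$.

Fix $a\in\mathcal K$ and define $G$, $w$, $\tau_t$ with $a$ in place of $\alpha$. For $t<t'$ and $\delta=t'-t$, the Markov property gives
$$\mathbb E[e_{t'}Z_{\tau_{t'}}-e_tZ_{\tau_t}]=\mathbb E[(e_{t'}-e_t)(Z_{t'}+w_{t'})]+\mathbb E[e_t(Z_{t'}-Z_{\tau_t\wedge t'})]+\mathbb E[e_tw_{t'};\,\tau_t<t'].$$
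The first term is $O(\delta)$, since the law of the Brownian bridge gives $\mathbb E[e_{t'}-e_t|X_{t'}]=O(\delta e^{C|X_{t'}|})$. The second is $O(\delta)$ by optional sampling and (2.4).

For the third, the oscillation of $G$ on $[t,t']$ is at most $R=C(\sup_{[t,t']}|X-X_t|+\Lambda\delta)$, which is independent of $\mathcal F_t$. If $\tau_t<t'$ and $w_{t'}\neq0$, then both $|G_t|$ and $|G_{t'}|$ are at most $R$. By (3.1) and (3.3), the term is at most $C\,\mathbb E[R^2e^{CR}]\le C\delta$.

Thus the Lipschitz constant of $\Phi(a)$ is bounded independently of $\Lambda$. For large $\Lambda$, $\Phi$ maps the compact convex set $\mathcal K$ into itself. It is continuous by (C), so Schauder's theorem gives a fixed point. The last condition of the theorem is open in $(t,a)$ and implies H₃. □

**Corollary 3.2** *Let $Y_t$ be a basket with positive weights in a $d$-dimensional Black–Scholes model with invertible volatility matrix. Take $Z_t=e^{-rt}(\kappa-Y_t)^+$ and the basis $1,Y,\dots,Y^p$, where $p\ge1$. For every strike $\kappa$ outside a discrete subset of $(0,\infty)$, H₁–H₃ hold for $t_0$ close enough to $T$.*

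*Proof* We can take $\omega$ comparable to $(1+Y)^p$, and there is a constant vector $\nu$ with $\nu\cdot\nabla Y=Y$. Let $P(Y_T)$ be the regression of $(\kappa-Y_T)^+$ on the basis, and put $P_1(y)=\kappa-y-P(y)$. Suppose that
$$\deg P=p,\qquad P(\kappa)\ne0,\qquad P_1(0)\ne0,\qquad P\text{ and }P_1\text{ have no multiple root}.\tag{3.10}$$
At maturity, $|g|$ is then small only when $Y$ is near one of finitely many simple roots in $(0,\infty)\setminus\{\kappa\}$. Theorem 3.2 applies with $n=\psi(Y)\nu$, for a suitable smooth $\psi$ with compact support in $(0,\infty)$.

Decomposing $X_T$ along $\nu$ shows that $\log Y_T$ has an independent Gaussian summand. So the coefficients of $P$ are real analytic in $\kappa$. Condition (3.10) says that a certain polynomial in $\kappa$ and these coefficients does not vanish. It is therefore enough to check it for small $\kappa$.

As $\kappa\to0$, we have $\epsilon:=\mathbb E(\kappa-Y_T)^+=o(\kappa)$ and $P/\epsilon\to Q$, where $\mathbb E[Q(Y_T)Y_T^j]=\mathbf 1_{\{j=0\}}$ for $0\le j\le p$. Thus $Q$ is an orthogonal polynomial of degree $p$ for the measure $y\,\mathbb P(Y_T\in dy)$, and it has $p$ simple positive roots. This proves all of (3.10), except the simplicity of the roots of $P_1$ when $p\ge2$. A multiple root $y$ would satisfy $P'(y)=-1$, which forces $|y|\to\infty$. It would also satisfy $P(y)=(y-\kappa)P'(y)$, which is impossible for large $|y|$ since $p\ne1$. □

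**Remark 3.1** The bias $\beta$ does not vanish in general. Take $d=1$, $f=\exp(x)$, $\omega=1+\exp(x)$ and the constant basis. Theorem 3.2 applies. In the continuation region $w$ is a positive supersolution, so $\lambda>0$ by Hopf's lemma. Then $K$, $K_0$ and $B$ are nonnegative, and $\beta>0$.

## 4 Rate of convergence of the Monte-Carlo procedure

In Sects. 4.1 and 4.2 we assume H₁–H₃, and limits are taken along any sequence with $\min(L,N)\to\infty$.

### 4.1 Tightness

For $\xi\in\mathcal D$, put
$$\Delta_t(a)=\xi_t\big(Z_{\tau^L_t(a)}-Z_{\tau^L_t(\alpha^L)}\big).$$
When $a$ is random, $\mathbb E\Delta_t(a)$ is computed with $a$ frozen.

**Theorem 4.1** *Under H₁–H₃, we have $\|\alpha^{L,N}-\alpha^L\|=O_P(N^{-1/2})$ and*
$$\sup_{t\in I}\big|(\mathbb E_N-\mathbb E)\Delta_t(\alpha^{L,N})\big|=o_P(N^{-1/2}).$$

We use three lemmas and the scales
$$\ell=(\log N)^{2/3},\qquad \theta=N^{-1/10},\qquad \rho=N^{-1/2}\log N.$$
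We write $x\lesssim y$ for $x\le N^{o(1)}y$, where the factor is deterministic and uniform in all other parameters. Call a path *regular* if
$$\|X\|\le\ell\quad\text{and}\quad|X_s-X_{s'}|\le\ell\,(|s-s'|^{1/2}+N^{-1})\quad\text{for all } s,s'.$$
Irregular paths have probability $O(N^{-p})$ for every $p$. We may therefore discard them, both in the sample and in expectations. On regular paths $\omega^*\lesssim1$, and the increments of $Z$, $G$ and $\xi$ are $\lesssim|s-s'|^{1/2}+N^{-1}$.

Given a path $b$ and $y>0$, let $\tau^\pm_t$ be the first date $s>t$ with $g(s,X_s,b(s))\ge\pm y$, or $T$ if there is none. Put $R_t(b,y)=(\tau^+_t-\tau^-_t)^{1/2}$. If $|a-b|\le y$ at the dates, then $\tau^L_t(a)$ and $\tau^L_t(b)$ both lie in $[\tau_t^-,\tau_t^+]$. On regular paths we thus have
$$|\Delta_t(a)-\Delta_t(b)|\lesssim R_t(b,y)+N^{-1}.\tag{4.1}$$

**Lemma 4.1** *If $\|b-\alpha\|\le c$ and $N^{-1}\le y\le\rho$, then $\mathbb ER_t(b,y)\lesssim y$. If moreover $h\le\theta^2$, $\|b-\alpha\|\lesssim\theta$ and $\theta'\lesssim\theta$, then*
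$$\mathbb E[R_t(b,y);\,G_t\ge-\theta']\lesssim y\,\theta^{1/2}.$$

*Proof* Write $R=R_t(b,y)$. Fix $\delta\in[y^2,\ell^{-4}]$. For $k\ge0$, put $s_k=t+(k-1)\delta$ and $J_k=(s_k+\delta,s_k+2\delta]$. Let $E^\pm_k$ be the event that $g(s,X_s,b(s))\ge\pm y$ at some date in $J_k$.

Condition on $\mathcal F_{s_k}$. Outside an event of probability $O(N^{-p})$, the path stays within $1/\ell$ of $X_{s_k}$ until the end of $J_k$. Add to the path the function
$$v(s)=4y\,n(s_k+\delta,X_{s_k})\,\Big(\frac{s-s_k}{\delta}\wedge1\Big),\qquad s\ge s_k .$$
By (2.3), this carries such paths from $E_k^-$ into $E_k^+$. The Cameron–Martin norm of $v$ is $O(y\delta^{-1/2})$. So the associated density is at least $1-C\ell y\delta^{-1/2}$, outside another event of probability $O(N^{-p})$. As $E_k^+\subset E_k^-$, we obtain
$$\mathbb P(E_k^-\setminus E_k^+\,|\,\mathcal F_{s_k})\lesssim y\delta^{-1/2}\,\mathbb P(E_k^-\,|\,\mathcal F_{s_k})+N^{-10}.$$

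Let $M_k=\{\tau^-_t\in J_k\}\cap(E_k^-\setminus E_k^+)$. These events cover $\{R^2>\delta\}$. Moreover,
$$M_k\subset\{\tau^-_t>s_k\}\in\mathcal F_{s_k},\qquad \{\tau_t^->s_k\}\cap E_k^-\subset\{s_k<\tau_t^-\le s_k+2\delta\}.$$
Summing over $k$, we get, for any event $Q\in\mathcal F_{s_0}$,
$$\mathbb P(Q,\,R^2>\delta)\le\sum_k\mathbb P(Q\cap M_k)\lesssim y\delta^{-1/2}\,\mathbb P(Q)+N^{-7}.\tag{4.2}$$
Integrating this tail with $Q=\Omega$ proves the first claim. For $\delta>\ell^{-4}$ we use the bound at $\ell^{-4}$.

For the second claim, consider a regular path with $R>0$ and $G_t\ge-\theta'$. Then $|G_t|\lesssim\theta$, since otherwise both rules would stop at the next date. So the path belongs to $Q=\{|g(t,X_{t-\theta^2})|\le\theta_1\}$ for a suitable $\theta_1\lesssim\theta$. By (3.1), $\mathbb P(Q)\lesssim\theta$. Using (4.2) for $\delta\le\theta^2$, we find $\mathbb E[R\wedge\theta;\,Q]\lesssim y\theta$.

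Now take $\delta=\theta^2$, so that $\sum_k\mathbb P(Q\cap M_k)\lesssim y$. Put $s=(s_k+2\delta)\wedge T$. On regular paths in $M_k\in\mathcal F_s$, we have $G_s\ge-\theta_2$ and $\tau_t^+\le\sigma_s^{\theta_2}+h$, for a suitable $\theta_2\lesssim\theta$. By (3.2) and Jensen's inequality, the conditional mean of $R$ given $\mathcal F_s$ is $\lesssim\theta^{1/2}$ on $M_k$. Hence $\mathbb E[R;\,Q,\,R>\theta]\lesssim y\theta^{1/2}$. □

The next lemma uses monotonicity in $t$ to avoid a union bound over the dates.

**Lemma 4.2** *Let $F_{b,t}$ be functions of the path, where $t$ ranges over an interval and $b$ over a set with at most $e^{\mathcal E}$ elements, $\mathcal E\ge1$. Suppose that they vanish on irregular paths, that $|F_{b,t}|\lesssim1$ and $\mathbb EF_{b,t}^2\lesssim v$, and that*
$$|F_{b,t}-F_{b,t'}|\lesssim|\Theta_{b,t}-\Theta_{b,t'}|^{1/2}+N^{-1},$$
*where $\Theta_{b,t}$ is nondecreasing in $t$ and bounded by a constant. Then, with probability tending to one,*
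$$\sup_{b,t}|(\mathbb E_N-\mathbb E)F_{b,t}|\lesssim(v\mathcal E/N)^{1/2}+\mathcal E/N .$$

*Proof* For each $b$, divide the interval into $O(N^2)$ pieces on which $\mathbb E\Theta_{b,t}$ varies by at most $N^{-2}$. By monotonicity, the square root of the oscillation of $\Theta_{b,\cdot}$ on a piece is a bounded variable with mean at most $N^{-1}$. Apply Bernstein's inequality to this variable and to one $F_{b,t}$ from each piece, and take a union bound. □

In all our applications, $\Theta_{b,t}$ is the sum of $t$ and of the stopping times which appear in $F_{b,t}$.

Define the centered processes
$$\chi(t)=A(t)^{-1}e_t\big(Z_{\tau_t}-\alpha(t)\cdot e_t\big),\qquad \eta^N(t)=\sqrt N\,\mathbb E_N\big[e_t\big(Z_{\tau_t^L(\alpha^L)}-\alpha^L(t)\cdot e_t\big)\big].$$

**Lemma 4.3** *We have $\|A^{-1}\eta^N-\sqrt N\,\mathbb E_N\chi\|\to0$ in probability. Both processes converge in law, for the uniform norm, to a continuous centered Gaussian process $\mathbb G$ with the covariance of $\chi$.*

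*Proof* Let $F_t=e_tZ_{\tau^L_t(\alpha^L)}$ and $\Theta_t=t+\tau^L_t(\alpha^L)$. We have $|F_t|\le H$ and $|F_t-F_{t'}|\le H|\Theta_t-\Theta_{t'}|^{1/3}$, for a variable $H$ which does not depend on $L$ and has moments of all orders. Dividing $I$ according to the values of $\mathbb E\Theta_t$, we cover this family by $O(\epsilon^{-3})$ brackets of size $\epsilon$ in $L^2$. By (C), $F_{t_n}\to e_tZ_{\tau_t}$ in $L^2$ whenever $t_n\to t$.

We thus have a fixed square integrable envelope, uniformly polynomial bracketing numbers, asymptotic equicontinuity in $L^2$ and convergent covariances. Under these conditions the empirical process converges to a continuous Gaussian process [17, Theorem 2.11.23]. The same argument applies to $e_tZ_{\tau_t}$ and to $e_te_t^\top$. Since $\alpha^L\to\alpha$ uniformly, the two processes of the lemma are asymptotically equicontinuous. Their difference tends to $0$ in $L^2$ at each $t$, hence uniformly in probability. □

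*Proof of Theorem 4.1* All bounds below hold with probability tending to one. With $\xi=e$, equation (2.1) reads
$$A^N(t)\big(\alpha^{L,N}-\alpha^L\big)(t)=\mathbb E_N\Delta_t(\alpha^{L,N})+N^{-1/2}\eta^N(t).\tag{4.3}$$
By Lemma 4.2, $\|A^N-A\|\lesssim N^{-1/2}$.

*Step 1: localization.* Let $t^*$ be the last date at which $|\alpha^{L,N}-\alpha^L|>\rho$, and let $t^*=t_0$ if there is none. Since $\Delta_T=0$, we have $t^*<T$. At the dates $s$, define
$$\hat a(s)=\alpha^L(s)+(\alpha^{L,N}-\alpha^L)\big(s\vee(t^*+h)\big),$$
and put $\hat a=\alpha^L$ elsewhere. Then $\|\hat a-\alpha^L\|\le\rho$, and $\Delta_t(\alpha^{L,N})=\Delta_t(\hat a)$ for $t\ge t^*$. Write $R_t=R_t(\alpha^L,\rho)$. Since $R_t^2\le CR_t$, Lemmas 4.1 and 4.2 give $\sup_t\mathbb E_NR_t\lesssim\rho$. By (4.1), the right side of (4.3) is $\lesssim\rho$ for $t\ge t^*$.

*Step 2: regularity in time.* We claim that the dates can be divided into $O(\theta^{-2})$ deterministic blocks, on each of which $\hat a-\alpha^L$ has oscillation $\lesssim\rho\theta^{1/2}$. If $h>\theta^2$, each date is its own block. Otherwise we cut $I$ into intervals of length at most $\theta^2$. In that case $\|\alpha^L-\alpha\|=O(\theta)$ by Theorem 3.1.

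Let $t\le t'$ belong to an interval with left endpoint $s$. Put $Q=\{G_s\ge-\theta'\}$, with $\theta'\lesssim\theta$ large enough. Outside $Q$, a regular path does not meet the exercise region of $\hat a$ or of $\alpha^L$ during the interval. Its stopping times from $t$ and from $t'$ then coincide. Hence, by (4.1),
$$|\Delta_t(\hat a)-\Delta_{t'}(\hat a)|\lesssim\theta R_{t'}+(R_t+R_{t'})\mathbf 1_Q+N^{-1}.$$
The right side does not depend on $\hat a$. By Lemmas 4.1 and 4.2, its empirical mean is $\lesssim\rho\theta^{1/2}$, uniformly over the intervals and over $t,t'$.

On regular paths in $Q$, we have $G_t\ge-\theta''$ and $\tau^L_t(\alpha^L)\le\sigma_t^{\theta''}+h$, for some $\theta''\lesssim\theta$. So (3.2) gives $\mathbb E[\tau^L_t(\alpha^L)-\tau^L_s(\alpha^L)]\lesssim\theta$. Apply Lemma 4.2, with $v=\theta$, to the increments from $s$ to $t$ of $e_tZ_{\tau^L_t(\alpha^L)}$ and of $e_te_t^\top$. Since $\alpha^L$ has oscillation $O(\theta)$ on the interval, $\eta^N$ has oscillation $\lesssim\theta^{1/2}$. Finally, $(A^N)^{-1}$ has oscillation $\lesssim\theta$. The claim follows from (4.3).

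*Step 3: removing the dependence on the sample.* Put $y=\rho\theta^{1/3}$. Consider the paths $b$ for which $b-\alpha^L$ vanishes off the dates and is constant on each block, with values in a $(y/2)$-net of the ball of radius $\rho$. This family is deterministic, and the logarithm of its cardinality is $\lesssim N^{1/5}$. By Step 2, one of its members satisfies $\|\hat a-b\|\le y$.

For every member, $\mathbb E|\Delta_t(b)|^2\lesssim\rho$ by (4.1) and Lemma 4.1. Lemma 4.2 gives, uniformly in $b$ and $t$,
$$|(\mathbb E_N-\mathbb E)\Delta_t(b)|\lesssim N^{-13/20},\qquad (\mathbb E_N+\mathbb E)R_t(b,y)\lesssim y .$$
Using (4.1) again, we obtain, for any fixed $\xi\in\mathcal D$,
$$\sup_t|(\mathbb E_N-\mathbb E)\Delta_t(\hat a)|\lesssim N^{-1/2-1/30}.\tag{4.4}$$

*Step 4: conclusion.* By (4.3) and (4.4), uniformly on $[t^*,T]$,
$$\alpha^{L,N}-\alpha^L=\Phi^L(\alpha^{L,N})-\Phi^L(\alpha^L)+N^{-1/2}\big(A^{-1}\eta^N+o_P(1)\big).\tag{4.5}$$
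On this interval, $\Phi^L(\alpha^{L,N})$ is unchanged if we replace $\alpha^{L,N}$ by $\alpha^L$ everywhere except at the dates after $t^*$. The modified path belongs to $\mathcal B$. Corollary 3.1(i) and Lemma 4.3 therefore give
$$\sup_{t\ge t^*}|\alpha^{L,N}(t)-\alpha^L(t)|=O_P(N^{-1/2})=o_P(\rho).$$
By the definition of $t^*$, we conclude that $t^*=t_0$ with probability tending to one. Both assertions follow. □

### 4.2 A central limit theorem

**Theorem 4.2** *Assume H₁–H₃, and put*
$$\Xi=Z_{\tau_{t_0}}-U+K_0(\mathrm{Id}-K)^{-1}\chi,\qquad \Sigma^2=\mathbb E\,\Xi^2 .$$
*As $\min(L,N)\to\infty$,*
$$\sqrt N(\alpha^{L,N}-\alpha^L)\Rightarrow(\mathrm{Id}-K)^{-1}\mathbb G\quad\text{for the uniform norm on } I,$$
$$\sqrt N(U^{L,N}-U^L)=\sqrt N\,\mathbb E_N\Xi+o_P(1)\Rightarrow\mathcal N(0,\Sigma^2).$$
*If moreover $Nh\to\kappa\in[0,\infty)$, then $\sqrt N(U^{L,N}-U)\Rightarrow\mathcal N(\beta\sqrt\kappa,\Sigma^2)$.*

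*Proof* With probability tending to one, $\alpha^{L,N}\in\mathcal B$ and (4.5) holds on $I$. This is the equation of Corollary 3.1(ii), with $a_n=\alpha^L$, $\varepsilon_n=N^{-1/2}$ and $z_n=\sqrt N\,\mathbb E_N\chi+o_P(1)$. The limit in law of $z_n$ has continuous paths. By the extended continuous mapping theorem [17, Theorem 1.11.1],
$$\sqrt N(\alpha^{L,N}-\alpha^L)=(\mathrm{Id}-K)^{-1}\sqrt N\,\mathbb E_N\chi+o_P(1),$$
and, with $\xi=1$,
$$\sqrt N\,\mathbb E\Delta_{t_0}(\alpha^{L,N})=K_0(\mathrm{Id}-K)^{-1}\sqrt N\,\mathbb E_N\chi+o_P(1).$$
Now write
$$U^{L,N}-U^L=(\mathbb E_N-\mathbb E)Z_{\tau^L_{t_0}(\alpha^L)}+\mathbb E\Delta_{t_0}(\alpha^{L,N})+(\mathbb E_N-\mathbb E)\Delta_{t_0}(\alpha^{L,N}).$$
The last term is $o_P(N^{-1/2})$ by Theorem 4.1. In the first term we may replace the cash flow by its $L^2$ limit $Z_{\tau_{t_0}}$. This gives the expansion of the price. The variable $\Xi$ is centered and square integrable, so the ordinary central limit theorem applies. The final assertion follows from Theorem 3.1. □

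**Remark 4.1** Under smooth fit, $K_0=0$, so that $\beta=0$ and $\Sigma^2$ is the variance of the cash flow. In general, the term $K_0(\mathrm{Id}-K)^{-1}\chi$ is what the usual standard error omits.

It need not be estimated. Split the paths into a fixed number $q\ge2$ of equal batches, run the algorithm on each batch, and let $s^2$ be the sample variance of the $q$ prices. By Theorem 4.2, $U^{L,N}$ equals the mean of these prices up to $o_P(N^{-1/2})$. If $\Sigma>0$, then $\sqrt q\,(U^{L,N}-U^L)/s$ converges to Student's law with $q-1$ degrees of freedom, whatever the relative size of $L$ and $N$.

### 4.3 Failure without transversality

If the payoff belongs to the span of the basis, then $g(T,\cdot,\alpha_T)=0$ and H₂ fails. The last few regressions can then decide the whole exercise rule.

**Theorem 4.3** *Let $d=m=1$ and $f(t,x)=e(t,x)=x+t$, on any window $I$. There are numbers $U_-<U_+$ and $p>0$ with the following properties.*

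*(i) For every $L$, the hypotheses of the central limit theorem [4, Theorem 4.2] hold, and $U^L\to U_+$ as $L\to\infty$.*

*(ii) For both signs and every $\eta>0$, $\ \liminf_{L\to\infty}\mathbb P(|U^{L,L}-U_\pm|<\eta)\ge p$.*

*Proof* A coefficient $a>1$ stops when $Z\le0$, and a coefficient $a<1$ stops when $Z\ge0$. Call these the rules $+$ and $-$. Let $\vartheta^\pm_s$ be the stopping time obtained by using rule $\pm$ at all dates after $s$. Since $Z_t-t$ is a centered martingale,
$$\mathbb EZ_{\vartheta^\pm_{t_0}}=\mathbb E\vartheta^\pm_{t_0}\to U_\pm:=t_0+\int_{t_0}^T\mathbb P(\pm Z>0\text{ on }[t_0,s])\,ds .$$
The drift is positive, so $U_-<U_+$.

For $s=T-kh$ with $1\le k<L$, put $Y_k^\pm=Z_s(Z_{\vartheta^\pm_s}-Z_s)$. If rule $\pm$ is used after $s$, then $\alpha^L(s)-1$ has the sign of $\mathbb EY_k^\pm$, and likewise $\alpha^{L,N}(s)-1$ has the sign of $\mathbb E_NY_k^\pm$. By optional sampling,
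$$\mathbb EY_k^\pm=\mathbb E[Z_s(\vartheta_s^\pm-s)].$$

The function $z\mapsto\mathbb E[\vartheta_s^+-s\,|\,Z_s=z]$ is positive and nondecreasing, and $\mathbb EZ_s>0$. So $\mathbb EY_k^+>0$, and $\alpha^L>1$ at every date before $T$. The exercise rule is constant in a neighborhood of these coefficients. The hypotheses $H_1^*$, $H_2$ and $H_3$ of [4] follow at once, which proves (i).

For (ii), take $N=L$. The paths with $\pm Z\ge1$ on $I$ contribute at least $c_1kh$ to $\pm\mathbb EY_k^\pm$, for some $c_1>0$. A path with $\pm Z_s<0$ stops at the next date unless it changes sign during that step, so these paths contribute $O(h)$. Hence
$$\pm\mathbb EY_k^\pm\ge c_1kh-Ch .$$
We also have $\mathbb E|(\mathbb E_N-\mathbb E)Y_k^\pm|^4\le C(kh/N)^2$, and $Nh$ is constant. For large $k_0$, it follows that
$$\mathbb P\big(\pm\mathbb E_NY_k^\pm\le0\text{ for some }k>k_0\big)\le\sum_{k>k_0}Ck^{-2}\le C/k_0 .$$

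Fix $k_0$. With probability tending to one, $Z$ has constant sign on $[T-k_0h,T]$. On this event, $\vartheta_s^+$ equals $T$ if the sign is positive and $s+h$ if it is negative. The central limit theorem for triangular arrays then gives
$$\big(h^{-1}\mathbb E_NY_k^+\big)_{k\le k_0}\Rightarrow\big(\gamma_1+\dots+\gamma_k-\gamma_k'\big)_{k\le k_0}.$$
Here $(\gamma_k)$ and $(\gamma_k')$ are independent sequences of i.i.d. nondegenerate normal variables, with the positive means $\mathbb E\max(Z_T,0)$ and $\mathbb E\max(-Z_T,0)$. The same holds for $-\mathbb E_NY_k^-$, with the two sequences exchanged.

By the law of large numbers, $\inf_k(\gamma_2+\dots+\gamma_k-\gamma'_k)$ is finite, and it is independent of $\gamma_1$. So the limiting sequence stays positive for all $k\ge1$ with probability at least some $p>0$. The same is true for the other sign. Letting $k_0\to\infty$, we see that the algorithm uses rule $\pm$ at every date with asymptotic probability at least $p$. On that event $U^{L,L}=\mathbb E_NZ_{\vartheta_{t_0}^\pm}$, which tends to $U_\pm$ in probability. □
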